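# Semidefinite Representation of Polynomial Curves in Strictly Curved Cones Without Rational Boundary Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal K$ be the cone over a convex semialgebraic body in $\mathbb R^n$. Papp and Alizadeh showed that the $\mathcal K$-valued univariate polynomials of degree at most $2d$ form a semidefinite representable cone when $\mathcal K$ is spectrahedral. We prove the same conclusion for bodies described locally by linear and by smooth, strictly quasi-concave polynomial inequalities, provided that none of the nonlinear hypersurfaces contains a rational curve of degree at most $2d$. This covers all $d$ for very general hypersurfaces of degree at least $2n-1$. The condition on rational curves cannot be dropped. For a small strictly curved cap of a nonsingular cubic, with $n\ge4$, the cone of sextic curves is semidefinite representable exactly when the cubic is hyperbolic with respect to an interior point. Representability also fails for some three-dimensional sum-of-squares cones. We give a necessary and sufficient condition for planar bodies bounded by segments and by arcs of nonsingular curves of degree at least three without higher flexes.

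## 1 Introduction

Let $D\subset\mathbb R^n$, $n\ge 2$, be a compact convex semialgebraic set with nonempty interior, a *body* for short, and let $\mathcal K$ be the cone generated by $\{1\}\times D$. We ask when the cone of *$\mathcal K$-nonnegative polynomials*

$$\mathcal P_{\mathcal K,2d}=\{p\in\mathbb R^{n+1}[t]\mid \deg p\le 2d,\ p(t)\in\mathcal K\text{ for all }t\in\mathbb R\}$$

is *SD-representable*, that is, a linear image of the solution set of a linear matrix inequality.

Papp and Alizadeh [16, Theorem 12] gave a positive answer when $\mathcal K$ is the dual of the sum-of-squares (SOS) cone of an algebra. Such a cone is spectrahedral, so Youla's theorem [22] applies to its matrix inequality. That argument does not allow auxiliary variables, because their values along a polynomial curve need not be polynomials.

Our main result, Theorem 5, needs no matrix inequality for $\mathcal K$. It applies when $D$ is *strictly curved* (Definition 1) and its nonlinear boundary hypersurfaces contain no rational curve of degree at most $2d$. Among smooth positively curved bodies, it covers in every degree those bounded by a nonsingular plane curve of degree at least three, or by a very general hypersurface of degree at least $2n-1$.

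A hypothesis on rational curves is unavoidable. Theorem 11 concerns small strictly curved caps of nonsingular cubics with $n\ge4$. For these, $\mathcal P_{\mathcal K,6}$ is SD-representable only if $\mathcal K$ is already spectrahedral. The obstruction is global: it comes from a real point of the cubic outside $D$.

The local hypotheses cannot be dropped either. Theorem 12 shows that representability fails in high degree for the sum of two suitable three-dimensional Lorentz cones, and for the cones of the $3$-norm and the $3/2$-norm. In particular, [16, Theorem 12] becomes false if the dual of the SOS cone is replaced by the SOS cone itself. These negative results rest on Theorem 4: whenever a representation exists, the tensor product construction of [16] supplies one.

We now describe the closest earlier work. The scalar case is due to Nesterov [14]. Matrix-valued and Lorentz-valued polynomials are studied further in [2, 11], and positive maps between Lorentz cones in [9]. In all of these the target cone is spectrahedral.

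For $d=0$ the question is whether $\mathcal K$ itself is SD-representable. Helton and Nie [8] proved this under strict quasi-concavity, and Theorem 5 extends their result from points to polynomial curves. Scheiderer proved it for all planar bodies [18] and gave the first counterexamples in higher dimension [19]; see also [4, 6]. We use his SOS criterion and his method of passing to leading forms. Non-exposed faces were known to obstruct Lasserre's relaxations [15], whereas the obstructions below exclude every semidefinite representation.

Finally, Kummer and Netzer [13] report a proof that strictly hyperbolic polynomials have spectrahedral cones. It multiplies a kernel of secant hyperplanes by a positive kernel, an idea going back to Quillen [17]. Lemma 7 is a local, infinite-dimensional construction of this kind, and it needs no hyperbolicity. The absence of rational curves is what lets us return to finite matrices.

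## 2 Algebraic preliminaries

We identify $\mathcal K^*$ with the affine functions that are nonnegative on $D$. A nonzero $p\in\mathcal P_{\mathcal K,2d}$ can be written as $p=(w,wx)$. Here $w$ is a nonnegative polynomial and $x$ is a rational map, which extends continuously to $\mathbb R\cup\{\infty\}\to D$. We call $x$ the *curve of $p$*.

For an affine map $\ell$ on $\mathbb R^n$ we put $\ell(p)=w\,\ell(x)$, which is linear in $p$. For a finite-dimensional space $W$ of functions, $\Sigma_W$ is the cone of sums of squares of its elements. It is SD-representable [14].

**Definition 1.** A polynomial $h$ is *strictly curved* at a real zero $x_0$ if $\nabla h(x_0)\ne0$ and $\nabla^2h(x_0)$ is negative definite on $\nabla h(x_0)^\perp$. A body $D$ is *strictly curved* if near each $x_0\in\partial D$ it equals $\{h_1\ge0,\dots,h_k\ge0\}$, where each $h_j$ is nonconstant, vanishes at $x_0$, and is either affine or strictly curved at $x_0$.

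We use standard facts of semialgebraic geometry [3]: semialgebraic choice, decomposition into analytic cells, Puiseux expansion, and the Łojasiewicz inequality.

**Proposition 2** ([22]; see [16, §5.2]). *The symmetric polynomial matrices of a given size and of degree at most $2d$ that are positive semidefinite on $\mathbb R$ form an SD-representable cone. Hence $\mathcal P_{\mathcal K,2d}$ is SD-representable when $\mathcal K$ is spectrahedral.*

The next lemma controls limits of sums of squares.

**Lemma 3.** *Let $S$ be a set. For $s\in S$, let $v(s;\delta)$ be a vector of convergent series $v_i(s;\delta)=\sum_{j\ge0}c_{ij}(s)\delta^{j/m}$, $i=1,\dots,k$. There is a finite-dimensional space $W\subseteq\operatorname{Span}\{c_{ij}\}$ with the following property. If $\delta_\nu\downarrow0$, $G_\nu\succcurlyeq0$, and*

$$v(s;\delta_\nu)^\top G_\nu\, v(s;\delta_\nu)\to F(s)\qquad\text{for every } s\in S,$$

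*then $F\in\Sigma_W$.*

*Proof.* Regard the $v_i$ as functions from $S$ to the field $\mathbb F$ of convergent Laurent series in $\delta^{1/m}$. A nonzero element of their $\mathbb F$-span attains its least order at some $s_1\in S$. Dividing by its value there gives an element $e_1$ whose values are power series, with $e_1(s_1)=1$.

Repeat this in the subspace of elements vanishing at $s_1$, and so on. We obtain a basis $e=(e_1,\dots,e_l)$ with power series values, such that the matrix $(e_i(s_j))$ is unitriangular. Let $W$ be spanned by the functions $e_i(\cdot\,;0)$. Each of them is a finite combination of the $c_{ij}$.

Write $v=\mu e$ with $\mu$ a matrix over $\mathbb F$, and put $G'_\nu=\mu(\delta_\nu)^\top G_\nu\mu(\delta_\nu)\succcurlyeq0$. The vectors $e(s_j;\delta_\nu)$ converge to a basis of $\mathbb R^l$, and the forms $G_\nu'$ are bounded on them. So a subsequence of the $G'_\nu$ converges to some $G\succcurlyeq0$, and $F=e(\cdot\,;0)^\top G\,e(\cdot\,;0)$. □

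Taking constant series shows that every cone $\Sigma_W$ is closed under pointwise limits.

## 3 Semidefinite Characterization by Tensor Product Algebras

For an interval $\Delta$, let $\mathcal P_{\mathcal K,\Delta,2d}$ be the cone of polynomials of degree at most $2d$ that map $\Delta$ into $\mathcal K$.

**Theorem 4.** *The following statements are equivalent:*

*i. $\mathcal P_{\mathcal K,2d}$ is SD-representable.*

*ii. $\mathcal P_{\mathcal K,\Delta,2d}$ is SD-representable for some interval $\Delta\subseteq\mathbb R$ with nonempty interior.*

*iii. There is a finite-dimensional space $U$ of semialgebraic functions on $\mathcal K^*$ such that, for every $p\in\mathcal P_{\mathcal K,2d}$, the function $(\ell,t)\mapsto\ell(p(t))$ belongs to $\Sigma_{U\otimes\mathbb R_d[t]}$.*

*Proof.* Under *iii*, $\mathcal P_{\mathcal K,2d}$ is a linear preimage of an SOS cone, so *i* holds. Taking $\Delta=\mathbb R$ shows that *i* implies *ii*.

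Assume *ii*. We begin with the factorization argument of [7, 19]. The dual of $\mathcal P_{\mathcal K,\Delta,2d}$ is also SD-representable. So it is a linear image of $\{Z\in\mathcal A\mid Z\succcurlyeq0\}$ for an affine space $\mathcal A$. After passing to a face, we may assume that $\mathcal A$ contains a positive definite matrix.

For $(\ell,t)\in\mathcal K^*\times\Delta$, choose semialgebraically a preimage $Z(\ell,t)\succcurlyeq0$ of the functional $q\mapsto\ell(q(t))$. By duality, each $q\in\mathcal P_{\mathcal K,\Delta,2d}$ satisfies

$$\ell(q(t))=\langle Y,Z(\ell,t)\rangle+\gamma$$

for some $Y\succcurlyeq0$ and $\gamma\ge0$. Let the vector $v(\ell,t)$ list the constant $1$ and the entries of $Z(\ell,t)^{1/2}$. Then $\ell(q(t))=v^\top G_qv$ with $G_q\succcurlyeq0$.

By cell decomposition, $v$ is analytic in $t$ off a semialgebraic set whose fibers over $\mathcal K^*$ have at most $k$ points, for some $k$. Fix distinct interior points $\tau_0,\dots,\tau_k$ of $\Delta$. Then $\mathcal K^*$ has a semialgebraic partition into sets $M_j$ such that $v(\ell,\cdot)$ is analytic at $\tau_j$ for $\ell\in M_j$.

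Given $p\in\mathcal P_{\mathcal K,2d}$, put $q(t)=p((t-\tau_j)/\delta)$. For $(\ell,s)\in M_j\times\mathbb R$ and small $\delta$,

$$\ell(p(s))=v(\ell,\tau_j+\delta s)^\top G_q\,v(\ell,\tau_j+\delta s).$$

The coefficient of $\delta^i$ in $v(\ell,\tau_j+\delta s)$ is $s^i$ times a semialgebraic function of $\ell$. So Lemma 3 gives a finite-dimensional space $U_j$ of semialgebraic functions on $M_j$, independent of $p$, such that $\ell(p(s))$ is a sum of squares from $U_j\otimes\mathbb R[s]$. Leading terms in $s$ cannot cancel, so the squared elements have degree at most $d$. Extend the functions in $U_j$ by zero and put $U=\sum_jU_j$. □

## 4 Polynomial Curves in Strictly Curved Cones

**Theorem 5.** *Let $D$ be strictly curved and $d\ge0$. Suppose that every non-affine polynomial $h$ in its local descriptions satisfies the following condition:*

**(R)** *no element of $\mathcal P_{\mathcal K,2d}$ has a nonconstant curve contained in $\{h=0\}$.*

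*Then $\mathcal P_{\mathcal K,2d}$ is SD-representable.*

We first treat one non-affine $h$ at one boundary point. Choose coordinates $x=(x',x_n)$ so that the point is $0$ and $\nabla h(0)=(0,\dots,0,1)$. Near $0$ the hypersurface is a graph $x_n=\varphi(x')$ with $\nabla^2\varphi(0)\succ0$. Put

$$\ell_\xi(x)=\nabla h(\xi)\cdot(x-\xi),\qquad X_0=\{\xi\in\mathbb R^n\mid h(\xi)=0,\ |\xi|\le r_0\}.$$

For small $r_0<1$, the set $X_0$ lies in this graph, $\partial_nh>0$ on $X_0$, and

$$\ell_\xi(x)>0\qquad\text{for }\xi\in X_0,\ x\in D\setminus\{\xi\}.\tag{1}$$

Indeed, (1) holds for $x$ near $0$ by strict convexity of $\varphi$. It then holds for $\xi=0$ and all $x$ by convexity of $D$. For $x$ away from $0$ and small $\xi$ it follows by compactness.

### 4.1 A uniform bound on contact with the boundary

**Lemma 6.** *Under (R) there are $\varepsilon_0>0$ and positive integers $k,N$ with the following property. For the curve $x$ of any nonzero $p\in\mathcal P_{\mathcal K,2d}$, there is a nonempty set $Z\subset D$ of at most $k$ points such that*

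$$\ell_\xi(x(t))\ge\varepsilon_0\operatorname{dist}(\xi,Z)^N\qquad\text{for all }\xi\in X_0,\ t\in\mathbb R.$$

*Proof.* The function $c(x)=\min_{\xi\in X_0}\ell_\xi(x)$ on $D$ is continuous, semialgebraic and nonnegative. By (1) it vanishes only at points of $X_0$.

For $\delta>0$, let $\mu(\delta)$ be the infimum of $\max_Jc\circ x$ over all our curves $x$ and all intervals $J=[t_0,t_1]$ with $|x(t_0)-x(t_1)|\ge\delta$. We claim that $\mu(\delta)>0$.

Suppose instead that the maxima tend to zero along $p_\nu,x_\nu,J_\nu$. On a subsequence, a fixed coordinate $y_\nu$ of $x_\nu$ changes by at least $\delta/\sqrt n$ between the endpoints of $J_\nu$. Its two endpoint values, its complex critical values, and $y_\nu(\infty)$ form a set of bounded size. We may assume that these points converge on the Riemann sphere. So there is a complex disc $O$ that avoids them for large $\nu$ and has a real center $\alpha$ between the endpoint values.

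Choose $t_\nu\in J_\nu$ with $y_\nu(t_\nu)=\alpha$. The inverse branch $\sigma_\nu$ of $y_\nu$ with $\sigma_\nu(\alpha)=t_\nu$ is holomorphic and univalent on $O$. It maps $O\cap\mathbb R$ into $J_\nu$. After a real affine change of $t$, we have $\sigma_\nu(\alpha)=0$ and $\sigma_\nu'(\alpha)=1$. By Koebe's compactness theorem, a subsequence converges to a univalent function $\sigma$.

Scale the reparametrized $p_\nu$ to norm one and pass to a limit $p=(w,wx)\in\mathcal P_{\mathcal K,2d}$. For all but finitely many $a\in O\cap\mathbb R$ we have $w(\sigma(a))\neq0$, so $x(\sigma(a))=\lim x_\nu(\sigma_\nu(a))$. This point is a zero of $c$, and its chosen coordinate is $a$. Thus $x$ is nonconstant and $h\circ x\equiv0$, contrary to (R). The claim follows.

The function $\min(\mu,1)$ is positive, nondecreasing and semialgebraic. Hence $\mu(\delta)\ge\varepsilon\delta^N$ for $0<\delta\le\operatorname{diam}D$, with suitable $\varepsilon$ and $N$.

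The functions $c\circ x$ form a semialgebraic family. So each is monotone between a uniformly bounded number of break points. Let $Z$ consist of the images of these points under $x$, together with $x(\infty)$. From any $t$, move to an end of its interval in a direction in which $c\circ x$ does not increase. The bound on $\mu$ gives

$$\ell_\xi(x(t))\ge c(x(t))\ge\varepsilon\operatorname{dist}(x(t),Z)^N.$$

After adjusting $\varepsilon$ and $N$, the Łojasiewicz inequality and (1) also give $\ell_\xi(x)\ge\varepsilon|x-\xi|^N$ on $X_0\times D$. The triangle inequality completes the proof. □

### 4.2 An operator pencil

Let $\mathbb D_r\subset\mathbb C^n$ be the closed polydisc of radius $r$, and let $\mathcal H=\ell^2(\mathbb N^{n-1})$. The holomorphic functions below are real at real points. The inner product of $\mathcal H$ is extended bilinearly to its complexification.

**Lemma 7.** *There are $r\in(0,r_0)$, $\eta>0$ and a holomorphic map $u:\mathbb D_r\to\mathcal H\otimes\mathbb C$ with the following property. For every real polynomial $\theta$ with $|\theta|\le\eta$ on $\mathbb D_1$,*

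$$\ell_\xi(x)-\theta(\xi)=u(\xi)^\top L(x)u(\xi)+h(\xi)g(\xi;x)\qquad(\xi\in\mathbb D_r).\tag{2}$$

*Here $L(x)$ is a symmetric operator on $\mathcal H$ and $g(\cdot\,;x)$ is holomorphic on $\mathbb D_r$. Both are affine in $x$, and are bounded uniformly in $\theta$ and $x\in D$. Moreover, $L(x)\succcurlyeq0$ whenever $x\in D$ and $\ell_\xi(x)\ge\theta(\xi)$ for all $\xi\in X_0$.*

*Proof.* The slope $a=\nabla\varphi(\xi')$ is a holomorphic coordinate on the complex hypersurface near $0$. On that hypersurface,

$$\frac{\ell_\xi(x)-\theta(\xi)}{\partial_nh(\xi)}=x_n-a\cdot x'+\psi_\theta(a),\tag{3}$$

where $\psi_0$ is the Legendre transform of $\varphi$ and $\psi_\theta=\psi_0-\theta/\partial_nh$.

Put $z(a)=\nabla\psi_\theta(a)$, and let $\varphi_\theta$ be the local Legendre transform of $\psi_\theta$. Thus $\nabla\varphi_\theta(z(a))=a$ and $\varphi_\theta(z(a))=a\cdot z(a)-\psi_\theta(a)$. By the inverse function theorem, we can choose a small polydisc $V\subset\mathbb C^{n-1}$ about $0$, and then $\eta$, so that uniformly in $\theta$:

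- $\varphi_\theta$ is holomorphic and bounded on a fixed neighborhood of $\overline V$;
- at real points of $V$ its Hessian is uniformly positive definite, and its gradient is the slope at a point of $X_0$;
- $z(a)\in V$ for $a$ in a fixed neighborhood of $0$.

Define a kernel of secant hyperplanes by

$$F(a,b;x)=x_n-\varphi_\theta(z(a))-(x'-z(a))\cdot\int_0^1\nabla\varphi_\theta\big((1-\tau)z(a)+\tau z(b)\big)\,d\tau.$$

It is affine in $x$ and symmetric in $a,b$, and $F(a,a;x)$ equals (3). For real $x'\in V$, the remainder formula for Kergin interpolation at two points [12] gives

$$F(a,b;x)=x_n-\varphi_\theta(x')+(x'-z(a))^\top q(a,b)\,(x'-z(b)),\tag{4}$$

where

$$q(a,b)=\iint_{\lambda,\tau\ge0,\ \lambda+\tau\le1}\nabla^2\varphi_\theta\big(\lambda z(a)+\tau z(b)+(1-\lambda-\tau)x'\big)\,d\lambda\,d\tau .$$

The matrix $q(0,0)$ is uniformly positive definite. For $x\in D$ with $x'\notin V$, the number $F(0,0;x)=x_n+\psi_\theta(0)$ is uniformly positive by (1), once $\eta$ is small.

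Fix a small $R>0$ and put $e(a)=((a/R)^\alpha)_{\alpha\in\mathbb N^{n-1}}$. Let $T_i$ be $R$ times the backward shift on $\mathcal H$ in direction $i$. These operators commute, have norm $R$, and satisfy $T_ie(a)=a_ie(a)$. As in the hereditary calculus [1], associate with a scalar or matrix series $f=\sum f_{\alpha\beta}a^\alpha b^\beta$ the operator

$$\widehat f=\sum f_{\alpha\beta}\otimes(T^\alpha)^\top T^\beta.$$

For $f=F$ and $f=q$, Cauchy's estimates give $\widehat f=f(0,0)\otimes I+O(R)$ uniformly. Put $L(x)=\widehat F$.

For small $R$ it follows that $L(x)\succcurlyeq0$ when $x\in D$ and $x'\notin V$. When $x'\in V$, equation (4) gives

$$L(x)=(x_n-\varphi_\theta(x'))I+(x'-z(T))^\top\widehat q\;(x'-z(T)),\qquad \widehat q\succcurlyeq0.$$

The number $x_n-\varphi_\theta(x')$ is the value of (3) at $a=\nabla\varphi_\theta(x')$. It is therefore nonnegative under the hypothesis on $x$, and again $L(x)\succcurlyeq0$.

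Finally, set

$$u(\xi)=\Big(\frac{\partial_nh(\xi',\varphi(\xi'))}{e(a)^\top e(a)}\Big)^{1/2}e(a),\qquad a=\nabla\varphi(\xi').$$

We have $e(a)^\top L(x)e(a)=F(a,a;x)\,e(a)^\top e(a)$. So the function $\ell_\xi(x)-\theta-u^\top L(x)u$, which is uniformly bounded near $0$, vanishes on $\{h=0\}$. Since $h$ is a local coordinate, the quotient $g$ by $h$ is holomorphic and uniformly bounded on a smaller polydisc $\mathbb D_r$. □

### 4.3 Reduction to finite matrices

We choose $\theta$ below the margin given by Lemma 6, and use it to absorb the error made in truncating $u$.

**Lemma 8.** *Assume (R), and put $\rho=r/24$. There are a finite vector of monomials $v$, and finitely many polynomials $\kappa_j$ nonnegative on $\{|\xi|\le\rho\}$, such that every $p\in\mathcal P_{\mathcal K,2d}$ satisfies*

$$\ell_\xi(p(t))=\sum_j\kappa_j(\xi)\,v(\xi)^\top G_j(t)\,v(\xi)\qquad(\xi\in X_0,\ |\xi|\le\rho)\tag{5}$$

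*for some polynomial matrices $G_j$ of degree at most $2d$ that are positive semidefinite on $\mathbb R$.*

*Proof.* Let $p\ne0$, take $Z$ from Lemma 6, and let $Z'=\{z\in Z\mid|z|\le3\rho\}$. Put

$$\omega_i(\xi)=\prod_{z\in Z'}(\xi_i-z_i)^N,\qquad\theta(\xi)=\varepsilon\,(4\rho^2-\xi\cdot\xi)\sum_{i=1}^n\omega_i(\xi)^2.$$

For real $\xi$ with $|\xi|\ge2\rho$ we have $\theta\le0$. For real $\xi$ with $|\xi|\le2\rho$,

$$\omega_i(\xi)^2\le\min\{1,\operatorname{dist}(\xi,Z')^N\}\le\rho^{-N}\operatorname{dist}(\xi,Z)^N.$$

We can therefore fix $\varepsilon>0$, independently of $p$, so that $|\theta|\le\eta$ on $\mathbb D_1$ and $\theta\le\varepsilon_0\operatorname{dist}(\cdot,Z)^N$ on $X_0$. Lemmas 6 and 7 now give (2), with $L(x(t))\succcurlyeq0$ for all $t$.

Let $\Omega$ be a monic polynomial in one variable with roots of modulus at most $3\rho=r/8$. Division of a holomorphic function $f$ by $\Omega$ has the quotient

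$$\frac1{2\pi i}\oint_{|\zeta|=r}\frac{f(\zeta)\,d\zeta}{\Omega(\zeta)(\zeta-\xi)}.\tag{6}$$

So on $|\xi|\le r/2$ the function $f$ differs from its polynomial remainder by at most $2(5/7)^{\deg\Omega}\sup|f|$.

Divide $u$ and $g$ by $\xi_i^m\omega_i^2$ in each variable in turn. The remainders $\tilde u$ and $\tilde g$ are polynomials whose degrees are bounded in terms of $m$. The differences $u-\tilde u$ and $g-\tilde g$ are holomorphic combinations of the $\omega_i^2$, and are $O((5/7)^m)$ on $\mathbb D_{r/2}$. Here and below, the implied constants do not depend on $m$, $p$ or $x\in D$. The same two properties then hold for

$$E:=\ell_\xi(x)-\theta-\tilde u^\top L(x)\tilde u-h\tilde g=(u-\tilde u)^\top L(x)(u+\tilde u)+h(g-\tilde g).$$

The first expression shows that $E$ is a polynomial in $\xi$, affine in $x$.

Divide $E$ by $\omega_1^2,\dots,\omega_n^2$ in turn. The remainder is the tensor product Hermite interpolant of $E$ at their common zeros, so it vanishes. Hence $E=\sum_i\omega_i^2E_i$, where the $E_i$ are polynomials in $\xi$, affine in $x$, with degrees bounded in terms of $m$.

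The degrees of the $\omega_i$ are bounded independently of $m$. So (6), used on the circle $|\zeta|=r/2$, gives $|E_i|\le\beta_m$ on $\mathbb D_{r/4}$ with $\beta_m=O((5/7)^m)$. Write $E_i=\sum_\alpha e_{i\alpha}(x)(\xi/\rho)^\alpha$, with $\alpha$ in a finite set that depends only on $m$. Cauchy's estimates give

$$|e_{i\alpha}(x)|\le b_\alpha:=\beta_m6^{-|\alpha|}\qquad(x\in D).$$

Fix $m$ so large that $\sum_\alpha b_\alpha\le3\varepsilon\rho^2$. On $\{h=0\}$ we obtain

$$\ell_\xi(x)=\tilde u^\top L(x)\tilde u+\sum_i\omega_i^2\Big[\varepsilon(\rho^2-|\xi|^2)+\Big(3\varepsilon\rho^2-\sum_\alpha b_\alpha\Big)+\sum_{\alpha,\pm}\frac{b_\alpha\pm e_{i\alpha}(x)}2\big(1\pm(\xi/\rho)^\alpha\big)\Big].$$

Take $1$, $\rho^2-|\xi|^2$ and $1\pm(\xi/\rho)^\alpha$ as the weights $\kappa_j$. Expand $\tilde u$ and the $\omega_i$ in a fixed vector $v$ of monomials. The resulting Gram matrices are finite, affine in $x$, and positive semidefinite at every $x(t)$. Substituting $x=x(t)$ and multiplying by $w(t)$ gives (5). □

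*Proof of Theorem 5.* At each boundary point choose an open ball on which the local description is valid. Take it small enough for Lemma 8 to apply to each non-affine $h_j$ of that description. Finitely many of these balls cover $\partial D$.

Let $\mathcal S$ consist of the polynomials $p$ of degree at most $2d$ such that:

- the first coordinate $w$ is nonnegative;
- $h_j(p)$ is nonnegative for each affine $h_j$ of these finitely many descriptions;
- a representation (5) exists for each non-affine $h_j$.

Identity (5) amounts to finitely many linear equations in $p$ and the $G_j$. So $\mathcal S$ is SD-representable by Proposition 2, and it contains $\mathcal P_{\mathcal K,2d}$ by Lemma 8.

Conversely, each $\xi\in\partial D$ lies in one of the balls and is a zero of one of its $h_j$. The corresponding tangent function $\ell_\xi$ is nonconstant and nonnegative on $D$, hence positive at a fixed interior point $e$. It is therefore negative on the ray from $e$ beyond $\xi$. Thus these tangent inequalities define $D$. Since $D$ is bounded, their homogenizations together with $w\ge0$ define $\mathcal K$. Every $p\in\mathcal S$ satisfies them at every $t$, so $\mathcal S=\mathcal P_{\mathcal K,2d}$. □

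**Corollary 9.** *Let $D$ be strictly curved. Then $\mathcal P_{\mathcal K,2d}$ is SD-representable for every $d$ in each of the following cases:*

1. *$n=2$, and each non-affine polynomial in the description of $D$ defines an irreducible complex curve of positive geometric genus;*
2. *each such polynomial is very general of degree at least $2n-1$.*

*Proof.* These hypersurfaces contain no rational curves. In the first case this is Lüroth's theorem. In the second it is Clemens's theorem [5]; see also [21]. □

Here "very general" excludes a countable union of proper algebraic subsets of the coefficient space, which has measure zero.

**Example 1.** The body $\{x^2+y^2+x^4+y^4\le1\}$ is strictly curved and is bounded by a nonsingular quartic. So Corollary 9 applies. Its cone is not spectrahedral, because every real line through the origin meets the quartic in two nonreal points. □

## 5 Cones Bounded by Cubic Hypersurfaces

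A real form $H$ is *hyperbolic* with respect to $e$ if $H(e)>0$ and every real projective line through $e$ meets $\{H=0\}$ in real points only. It is *strictly hyperbolic* if these intersections are also simple. A hyperbolic form with nonsingular zero set is strictly hyperbolic.

**Proposition 10** ([13, Theorem 1]). *If $H$ is strictly hyperbolic with respect to $e$, then the closure of the component of $\{H>0\}$ containing $e$ is a spectrahedral cone.*

Let $n\ge4$, and let $H$ be a real cubic form in $n+1$ variables defining a nonsingular hypersurface $X\subset\mathbb P^n(\mathbb C)$. Let $h=H(1,\cdot)$ be strictly curved at $x_0$. For small $\rho$, the *cap*

$$D=\{x\mid h(x)\ge0,\ |x-x_0|\le\rho\}$$

is a strictly curved body.

**Theorem 11.** *For such a cap, the following statements are equivalent:*

*i. $\mathcal P_{\mathcal K,6}$ is SD-representable.*

*ii. $H$ is hyperbolic with respect to an interior point of $\mathcal K$.*

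*iii. $\mathcal K$ is spectrahedral.*

*iv. $\mathcal P_{\mathcal K,2d}$ is SD-representable for every $d$.*

*Proof.* Under *ii*, $\mathcal K$ is the intersection of a Lorentz cone with the cone of Proposition 10, so *iii* holds. Proposition 2 then gives *iv*, which includes *i*. It remains to derive a contradiction when *i* holds and *ii* fails.

*A tangent hyperplane that cuts the cap.* Let $M=\{x\in\mathbb R^n\mid h(x)=0,\ |x-x_0|<\rho\}$. Take $e\in\operatorname{int}D$ very close to $x_0$. Every line through $e$ parallel to the tangent hyperplane at $x_0$ meets $M$ twice, so all its intersections with $X$ are real. Some other real line through $e$ has nonreal intersections.

By continuity, some real line through $e$ has a multiple intersection $x_*$, necessarily real. The tangent hyperplane at $x_*$ contains $e$. It also contains one of the parallel lines, so it meets $M$. It does so transversally, because the tangent hyperplanes of $M$ support $D$. This transversal intersection persists as $x_*$ varies in an open subset of $X(\mathbb R)$, and such a subset is Zariski dense in $X$.

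*A covering space.* Take $U$ from Theorem 4. For $u\in U$ the function $\xi\mapsto u(\ell_\xi)$ on $M$ is semialgebraic, so it satisfies a squarefree polynomial equation over the function field of $X$. Adjoin roots of these equations for a basis of $U$. We obtain a proper subvariety $B\subset X$ and a finite unramified cover $Y\to X\setminus B$. Near each point of $M\setminus B$, our functions are the restrictions of regular functions on $Y$ to an analytic section.

Enlarge $B$ to contain the points at infinity and the points where the second fundamental form is degenerate. It remains proper, because the Gauss map of $X$ is finite. Choose $x_*\notin B$ as above.

*A sextic curve through $x_*$.* On the tangent space $T$ at $x_*$, write $h(x_*+v)=Q(v)+C(v)$ with $Q$ quadratic and $C$ cubic. The form $Q$ has rank $n-1\ge3$, so it is irreducible. It does not divide $C$, since a nonsingular cubic in $\mathbb P^n$, $n\ge4$, contains no linear space of dimension $n-2$. Hence $Q+C$ is irreducible, and its zero set is parametrized birationally by

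$$\pi([v])=x_*-\frac{Q(v)}{C(v)}\,v.$$

Let $W\subset\mathbb P(T\otimes\mathbb C)$ be the Zariski open set where $C\ne0$ and $\pi\notin B$. It contains the nonempty connected set $E=\{Q=0,\ C\ne0\}$, which $\pi$ maps to $x_*$.

The transversal intersection of $x_*+T$ with $M$ is Zariski dense in $\{Q+C=0\}$. So $W$ contains a small connected open set $\Omega$ of real points with $\pi(\Omega)\subset M$. Let $Y'$ be the component of the pulled-back cover $\pi^*Y\to W$ that contains our section over $\Omega$. It maps onto $W$, and the cover is trivial over $E$. Therefore $Y'\supset\{y\}\times E$ for some $y\in Y$ above $x_*$.

A general conic is the intersection of general hyperplanes and a general quadric. By Bertini's theorem [10, Théorème 6.3], its preimage in $Y'$ is irreducible. The real conics with nonempty real locus inside $\Omega$ are Zariski dense among all conics. So we can choose one whose preimage $\Gamma\subset Y'$ is irreducible, and which meets $E$ in four distinct points.

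Let $v(t)$ be a real quadratic parametrization of this conic, taking these four points at $t_1,\dots,t_4\in\mathbb C$. With the appropriate sign,

$$p=\pm\big(C(v),\ C(v)x_*-Q(v)v\big)\in\mathcal P_{\mathcal K,6}.$$

Its curve $x(t)=\pi([v(t)])$ lies in $M$ for real $t$, and $x(t_j)=x_*$.

*The contradiction.* By Theorem 4,

$$\ell_\xi(p(t))=\sum_ig_i(\xi,t)^2,\qquad\deg_tg_i\le3.\tag{7}$$

This identity continues to the component of $Y$ containing our section, and that component contains $y$. Since $\ell_\xi(\xi)=0$, each $g_i$ vanishes on a real arc of $\Gamma$, and hence on all of $\Gamma$. The polynomial $g_i(y,\cdot)$ thus has the four roots $t_j$, so it is zero.

It follows that the right side of (7) has zero differential in $\xi$ at $y$, for every $t$. But the differential of the left side is

$$\zeta\mapsto w(t)\,\zeta^\top\nabla^2h(x_*)\,(x(t)-x_*),\qquad\zeta\in T.$$

This is nonzero for general $t$, because $x(t)-x_*\in T$ and $Q$ is nondegenerate. □

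**Example 2.** Let $h=x_4-x_1^2-x_2^2-x_3^2-x_1^3$ and $x_0=0$. On the line $(s,0,0,\eta-s)$ through the interior point $(0,0,0,\eta)$, it restricts to $\eta-s-s^2-s^3$, which has nonreal roots. This persists under small perturbations that make the cubic nonsingular and keep $h(0)=0$. Their caps are strictly curved, but $\mathcal P_{\mathcal K,6}$ is not SD-representable. So (R) cannot be omitted from Theorem 5. □

## 6 Three-Dimensional Cones

Every three-dimensional semialgebraic convex cone is SD-representable [18]. Its cone of polynomial curves need not be.

**Theorem 12.** *Let $D\subset\mathbb R^2$ be a body whose lower boundary contains an arc $y=\varphi(x)$, $0\le x\le r$, with $\varphi(0)=\varphi'(0)=0$.*

1. *If $\varphi$ extends analytically across $0$, and $(x,\varphi(x))\in\operatorname{int}D$ for all small $x<0$, then $\mathcal P_{\mathcal K,2d}$ is not SD-representable for large $d$.*
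2. *If $\varphi(x)\sim cx^\alpha$ as $x\downarrow0$, with $c>0$ and $\alpha\in\{3/2,3\}$, then $\mathcal P_{\mathcal K,2d}$ is not SD-representable for $2d\ge18$.*

*Proof.* The cone $\mathcal P_{\mathcal K,2d}$ is a linear section of $\mathcal P_{\mathcal K,2d+2}$, so in each case it suffices to exclude one degree. Suppose that Theorem 4 provides $U$ in that degree. Consider the tangent functions

$$\ell_a(x,y)=y-\varphi(a)-\varphi'(a)(x-a)$$

for small $a>0$. Since $\ell_a(p(t))$ stays bounded as $a\downarrow0$, its SOS representations involve only those functions $a\mapsto u(\ell_a)$, $u\in U$, that stay bounded. These form a finite-dimensional space $U_0$ of convergent power series in $a^{1/m}$, for some $m$.

*Case 1.* Near the origin $D=\{y\ge\varphi_-(x)\}$, where $\varphi_-=\varphi$ for $x\ge0$. For some positive integer $N$ we have $\varphi-\varphi_-\ge|x|^N$ for small $x<0$. Put

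$$A=\frac{t^3}{(1+t^2)^2},\qquad B=\frac t{1+t^2},$$

so that $|B|^3\le|A|\le1$. Let $\tilde\varphi$ be the Taylor polynomial of $\varphi$ of order $4N+1$, and consider the curve

$$x=\delta A,\qquad y=\tilde\varphi(\delta A)+\delta^{4N}(B+2\delta).$$

Uniformly in $t$, it satisfies $y-\varphi(x)=\delta^{4N}(B+2\delta+O(\delta^2))$. For small $\delta$ this is positive where $B\ge-\delta$. Where $B<-\delta$, we have

$$\varphi(x)-\varphi_-(x)\ge\delta^N|B|^{3N}\ge\delta^{4N}\ge\delta^{4N}|B|.$$

So the curve lies in $D$. With $w=(1+t^2)^{8N+2}$ it defines an element of $\mathcal P_{\mathcal K,16N+4}$.

For $t>0$, substitute $a=\delta A(t)$ into its SOS representation and divide by $\delta^{4N}$. Apply Lemma 3 to the functions $t^ju(\delta A(t))$, $u\in U_0$. It shows that $wB$ is a sum of squares in the ring of functions

$$\mathbb R[t,(1+t^2)^{-1},A^{1/m}]\cong\mathbb R[t,(1+t^2)^{-1}][z]/(z^m-A).$$

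The isomorphism holds because $A$ has a simple zero at infinity, so that $z^m-A$ is irreducible over $\mathbb R(t)$.

This ring maps to $\mathbb R[t]/(t^2)$ by $z\mapsto0$. The image of $wB$ is $t$, which is not a sum of squares there. This is a contradiction. (The use of a triple zero follows Stengle's example [20].)

*Case 2.* Scale so that $c=1$, and let $\mathcal K_0=\{(w,x,y)\ge0\mid x^\alpha\le yw^{\alpha-1}\}$. Take a $\mathcal K_0$-nonnegative polynomial of degree at most $18$, and add $\eta(1+t^2)^9(1,1,2)$ with $\eta>0$. The curve of the result $(w,x,y)$ is a compact subset of $\{x>0,\ y>x^\alpha\}$.

For small $\delta$ the curve of $p_\delta=(w,\delta x,\delta^\alpha y)$ then lies between the given arc and its chord. So $p_\delta\in\mathcal P_{\mathcal K,18}$. Moreover,

$$\delta^{-\alpha}\ell_{\delta a}(p_\delta)\to y-\alpha a^{\alpha-1}x+(\alpha-1)a^\alpha w\qquad(a>0).$$

Apply Lemma 3 to the functions $t^ju(\delta a)$, $u\in U_0$, and then let $\eta\to0$. If $\alpha=3/2$, put $b=a^{1/2}$ and multiply by $2$. If $\alpha=3$, put $b=1/a$, multiply by $b^3$, and exchange $w$ and $y$.

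In both cases we obtain, for some $m$ and $z=b^{1/m}$, a finite-dimensional space $W\subset\mathbb R[t,z,z^{-1}]$ such that

$$2y-3bx+b^3w\in\Sigma_W\tag{8}$$

for all nonnegative polynomials $w,x,y$ of degree at most $18$ with $x^3\le y^2w$. Lowest terms in $z$ cannot cancel in a sum of squares, so we may take $W\subset\mathbb R[t,z]$.

Let $\gamma=1+t^2$ and $\beta=\gamma^2(2+t^2)$. For $\varepsilon>0$ take the polynomials

$$w=1,\qquad x=\beta^2+2\varepsilon\beta/\gamma,\qquad y=\beta^3+3\varepsilon\beta^2/\gamma+\tfrac32\varepsilon^2\beta/\gamma^2.$$

They satisfy $x^3\le y^2$, because $(1+s)^{3/2}\le1+\frac32s+\frac38s^2$ for $s\ge0$. Write the function in (8) as $\sum_{i\le\dim W}g_{i,\varepsilon}(t,b)^2$. Along a sequence $\varepsilon\to0$, the $g_{i,\varepsilon}$ converge to elements $g_i\in W$ with

$$\sum_ig_i^2=(b-\beta)^2(b+2\beta).$$

At $b=\beta+\varepsilon/\gamma$ the function in (8) equals $(\varepsilon/\gamma)^3$. Hence, for each $t$,

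$$g_{i,\varepsilon}(t,\beta)+(\varepsilon/\gamma)\,\partial_bg_{i,\varepsilon}(t,\beta)=O(\varepsilon^{3/2}).$$

Thus $g_i(t,\beta)=0$. Also, $\partial_bg_i(t,\beta)/\gamma$ is a pointwise limit of restrictions of elements of $W$ to the curve $b=\beta$. It therefore equals $k_i(t,\beta)$ for some $k_i\in W$.

The polynomial $z^m-\beta$ is irreducible, by Eisenstein's criterion at $2+t^2$. It follows that $g_i=(z^m-\beta)q_i$, where

$$q_i\equiv\gamma k_i\pmod{z^m-\beta},\qquad\sum_iq_i^2=z^m+2\beta.$$

Set $t=\sqrt{-1}$, so that $\gamma=\beta=0$. Then every $q_i$ is divisible by $z^m$, while $\sum_iq_i^2=z^m$. This is impossible. □

**Example 3.** Case 1 applies to the convex hull of two disjoint discs. Its cone is the Minkowski sum of two Lorentz cones, so it is an SOS cone by [16, §4.2]. Thus the polynomials that are *pointwise* SOS in an algebra need not form an SD-representable cone. Case 2 applies to the planar unit balls of the $3$-norm and the $3/2$-norm. By taking sections, the failure extends to these norms in every dimension $n\ge2$. □

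**Corollary 13.** *Let the boundary of a planar body $D$ consist of finitely many segments and closed arcs of nonsingular projective curves of degree at least three. Assume that at each point of these arcs, the tangent line has contact of order at most three. Then $\mathcal P_{\mathcal K,2d}$ is SD-representable for every $d$ if and only if no arc contains a flex and no arc, when continued just past an endpoint, enters $\operatorname{int}D$.*

*Proof.* Necessity follows from Theorem 12.

For sufficiency, the equation of each arc, with the proper sign, is strictly curved along the whole closed arc. At a junction with distinct tangents, $D$ is locally given by the two corresponding inequalities. At a junction with a common tangent, the boundary is the graph of an analytic function $\varphi_1$ on one side and of $\varphi_2$ on the other. Neither continuation enters the interior, so locally $D=\{y\ge\varphi_1,\ y\ge\varphi_2\}$. Thus $D$ is strictly curved, and Corollary 9 applies. □

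## 7 Further applications

Let $D$ satisfy the hypotheses of Corollary 9.

### 7.1 Intervals and other functional systems

A polynomial $p$ of degree at most $d$ is $\mathcal K$-nonnegative on $[a,b]$ exactly when

$$(1+s^2)^d\,p\Big(\frac{a+bs^2}{1+s^2}\Big)\in\mathcal P_{\mathcal K,2d}.$$

For $[a,\infty)$ one uses $p(a+s^2)$ instead. These constraints are therefore SD-representable, and so is $\mathcal K$-nonnegativity of splines with fixed knots. The substitutions of [16, §6.3] give the same conclusion for trigonometric polynomials, for exponential polynomials with integer exponents, and for Cauchy polynomials.

In the other direction, Theorem 4 shows that the negative results of Sections 5 and 6 hold on every interval with nonempty interior.

### 7.2 Variable bounds and rational curves

Suppose that $D$ is the unit ball of a norm. Then the constraint $\|q(t)\|\le w(t)$ on an interval is SD-representable jointly in the polynomials $q$ and $w$ of bounded degree. For example, one can minimize $\int w$ over tubes of variable radius $w$ that enclose given polynomial curves. Likewise, one can confine a rational curve to $D$ while both its numerator and its nonnegative denominator are design variables.

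## 8 Conclusion and Further research

Representability of $\mathcal K$-nonnegative polynomials is a stronger property than representability of $\mathcal K$, and a weaker one than spectrahedrality. Among strictly curved bodies it holds when the nonlinear boundary hypersurfaces contain no rational curves, and it can fail when they do.

Several questions remain. Condition (R) is sufficient but not necessary, as the Lorentz cone shows. We do not know whether it can be omitted when $n=2$ or $n=3$. Theorem 12 does not decide exponents other than $3/2$ and $3$. Finally, our proof gives no explicit bound on the size of the representation, which depends on the Łojasiewicz constants in Lemma 6. It would be useful to know whether one space $U$ in Theorem 4 can serve all degrees for the cones of Corollary 9. That would give matrices whose order is linear in $d$.
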